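# When can Langevin dynamics follow a homotopy? A characterization by Wasserstein stability

Claude

*Autonomous unpublished manuscript*

**Abstract.** Homotopy methods sample multimodal posteriors by running Langevin dynamics while the potential is deformed from a simple one into the target. We determine, for each individual homotopy, the time needed to *follow* it, that is, to keep the ensemble within total variation distance $\epsilon$ of independent samples from the current measure. We assume that the switch design is deterministic and monotone, and that the dimension, Hessians, parameter derivatives and sub-Gaussian tails are controlled by a size parameter $n$. No convexity, isoperimetry or mixture structure is assumed.

Let $\phi$ be the modulus of continuity of the homotopy in the 2-Wasserstein distance. For overdamped Langevin dynamics and for Affine Invariant Langevin Dynamics (ALDI), the optimal time is the reciprocal of the largest $h\le\epsilon$ with $\phi(h)^2\le\epsilon h$. This holds up to factors and changes of accuracy that are polynomial in $n$, $1/\epsilon$ and the batch size, and up to a power $1-\sqrt\epsilon$ in the lower bound.

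Consequently, a family of such homotopies can be followed in time polynomial in $n/\epsilon$ if and only if it is Wasserstein–Hölder with an exponent above $1/2$ and a polynomial constant. An equivalent condition is polynomial decay of the equilibrium autocorrelation of one scalar observable. The condition remains necessary for kinetic and other local samplers that preserve the current measure. For overdamped Langevin dynamics we also prove a dimension-free rate with the optimal power of $\epsilon$.

## 1 Introduction

A Bayesian inverse problem asks for a parameter $y\in\mathbb R^D$ given data $\Delta=\mathcal G(y)+\xi$, where $\mathcal G$ is a forward model and $\xi\sim\mathcal N(0,\Gamma)$. For a positive prior density, its solution is the posterior
$$
\mu_*\propto e^{-\Phi},\qquad \Phi(y)=\tfrac12|\Gamma^{-1/2}(\Delta-\mathcal G(y))|^2-\log\pi_{\rm prior}(y).
$$
Langevin samplers pay for simulated time with calls of $\mathcal G$. On a multimodal posterior this time can be exponentially long.

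Eigel, Gruhlke and Sommer [10] address the difficulty by moving an interacting ensemble along a homotopy $\mu_s\propto e^{-H_s}$, $s\in[0,1]$, which ends at $\mu_*$. Their main example is the linear homotopy
$$
H_s=(1-s)\Psi+s\Phi \tag{1.1}
$$
with an auxiliary potential $\Psi$. They call a homotopy *$\mathcal W_2$-stable* if its modulus
$$
\phi(h)=\sup_{|s-u|\le h}\mathcal W_2(\mu_s,\mu_u)
$$
tends to zero with $h$. Under a local convergence hypothesis they prove convergence, without a rate. Their experiments show large gains that depend on the switch design, whose analysis they leave open.

This raises two questions. Which homotopies can be followed quickly? How much can particle interaction or a better design contribute? We show that, for regular homotopies, $\phi$ answers both. Define the *resolution*
$$
N(\epsilon)=\inf\{1/h:\ 0<h\le\min(\epsilon,1/2),\ \phi(h)^2\le\epsilon h\}. \tag{1.2}
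$$

To see why this quantity should matter, consider two modes joined by a region of small mass $m$. Carrying mass $h$ from one mode to the other costs about $\sqrt h$ in $\mathcal W_2$. If $h\ll m$, it is cheaper to shift the intermediate mass slightly. Thus $N\approx1/m$, which is also the time needed to cross the barrier. Our main theorem extends this relation to every regular homotopy, whatever the dimension and the number or shape of the modes.

### 1.1 Related work

Guo, Tao and Chen [15] bound the error of annealed Langevin dynamics by the Wasserstein action of the homotopy, the integral of its squared speed. Huang, Mohanty, Rajaraman and Wu [17] use weak Poincaré inequalities along the path. On discrete spaces, He et al. [16] introduce a weak action that permits a small untransported residual, and Section A.5 uses a splitting of the same kind. These are sufficient conditions. Section 5 shows that polynomial action is not necessary.

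In the other direction, Chehab et al. [5] prove slow convergence of (1.1) on particular targets. Chen and Liu [7] show that its Wasserstein length can be exponential. McBride et al. [18] point to the lack of a lower bound for general schedules and targets. We know of no earlier two-sided bound that applies to each homotopy.

ALDI was introduced in [13], and its geometric ergodicity for a fixed target was proved in [21]. Simulated tempering [14] can succeed when mode weights change, but it lies outside the class of methods studied here.

The autocorrelation of $\partial_sH_s$ appears as a friction coefficient in the linear response theory of Sivak and Crooks [20], which Zhong and DeWeese [24] relate to optimal transport. Adiabatic theorems without a spectral gap were proved by Avron and Elgart [3]. The square root in our bound for general samplers parallels the limit on speed-ups by lifting [6, 9].

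For plain Langevin dynamics, the sufficiency of a small sum of squared Wasserstein increments can also be deduced from shifted composition [1]. That route gives the square root of the second term in (4.3). Our analytic tools are the Bakry–Émery gradient bounds [4] and Wang's Harnack inequality [23].

### 1.2 Contribution

The first three results concern regular homotopies (Definition 2.1), followed in the sense of Definition 3.1.

- Theorem 4.1 bounds the time from above and below by the resolution, up to the losses stated in the abstract. It covers plain Langevin dynamics and ALDI with any batch size $B\ge D+2$. Equidistant switch points attain the upper bound, and the lower bound holds for every monotone design.
- The lower bound extends, with a square root, to local schemes that preserve the current measure. They may be non-reversible and may interact.
- Corollary 4.2 shows that polynomial time is equivalent to Hölder stability with exponent above $1/2$ and polynomial constant. It is also equivalent to polynomial decorrelation of $\partial_sH_s$. For (1.1) started at the prior, this observable is the data misfit.
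- Theorem 4.5 gives a dimension-free error bound for plain Langevin dynamics, assuming only smooth potentials with Hessians bounded below and finite second moments. For Hölder exponent $\alpha\in(1/2,1]$, the time scales like $\epsilon^{-2\alpha/(2\alpha-1)}$. Section 5 shows that this power is optimal.

## 2 Methodology

We identify measures with their densities and write $\mu(f)=\int f\,d\mu$. The distance $\mathcal W_2$ uses the cost $|x-y|^2$, and $\mathrm{TV}(\mu,\nu)=\sup_E|\mu(E)-\nu(E)|$. The letter $c$ denotes a positive universal constant that may change from line to line.

**Definition 2.1 (Regular homotopy).** Let $n\ge2$. A smooth map $(s,y)\mapsto H_s(y)$ on $[0,1]\times\mathbb R^D$, with each $e^{-H_s}$ integrable, is a *regular homotopy of size $n$* if for all $s$ and $y$:

1. $D\le n$ and $\|\nabla^2H_s(y)\|\le n$;
2. $|\partial_sH_s(y)|$ and $|\partial_s^2H_s(y)|$ are at most $n(1+|y|^2)$;
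3. $\mu_s(e^{|y|^2/n})\le2$.

For example, (1.1) is regular if it starts at a Gaussian prior and $\mathcal G$ is smooth and bounded together with its first two derivatives. It is also regular if it joins a Gaussian to a finite Gaussian mixture with common covariance, as in the benchmark of [10]. The definition permits spectral gaps that are exponentially small in $n$.

Put $V_s=\partial_sH_s-\mu_s(\partial_sH_s)$. Conditions 2 and 3 justify differentiation under the integral and give
$$
\partial_s\mu_s=-V_s\mu_s. \tag{2.1}
$$
Together with (B.6), this yields $\phi(h)\le n^c\sqrt h$. Hence every regular homotopy is stable with exponent $1/2$. Note also that $N(\epsilon)$ is non-increasing in $\epsilon$.

### 2.1 Langevin sampling methods

**Plain Langevin dynamics.** Each of $B\ge1$ particles independently solves
$$
dy_t=-\nabla H_s(y_t)\,dt+\sqrt2\,dW_t .
$$
Let $P^s_t$ be the one-particle semigroup. The *autocorrelation* of the homotopy is
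$$
\mathsf A(\theta)=\sup_s\operatorname{Cov}\big(\partial_sH_s(y_0),\partial_sH_s(y_{2\theta})\big)=\sup_s\|P_\theta^sV_s\|_{L^2(\mu_s)}^2,
$$
where $s$ is held fixed and $y_0\sim\mu_s$.

**ALDI.** Let $B\ge D+2$. For an ensemble $Y=(y^{(1)},\dots,y^{(B)})$ with mean $\bar y$, set $C(Y)=\frac1B\sum_i(y^{(i)}-\bar y)(y^{(i)}-\bar y)^\top$. The dynamics is
$$
dy^{(i)}_t=-C(Y_t)\nabla H_s(y_t^{(i)})\,dt+\frac{D+1}B(y_t^{(i)}-\bar y_t)\,dt+\sqrt2\,C(Y_t)^{1/2}dW_t^{(i)} .
$$

With the convention $C\equiv I$ for plain Langevin dynamics, both processes are reversible for $\mu_s^{\otimes B}$. By Lemma B.2, their Dirichlet form is
$$
\mathcal E_s(F)=\sum_i\int\langle C(Y)\nabla_iF,\nabla_iF\rangle\,d\mu_s^{\otimes B}.
$$
For ALDI, $\|C(Y)\|\le\frac1B\sum_j|y^{(j)}|^2$. Since $\mu_s(|y|^2)\le n$, both processes satisfy
$$
\mathbb E\big[\|C(Y)\|\ \big|\ y^{(i)}\big]\le n(1+|y^{(i)}|^2),\qquad Y\sim\mu_s^{\otimes B}. \tag{2.2}
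$$

## 3 Annealing schemes

Our lower bound applies to a wider class of particle propagators. We allow auxiliary variables, such as velocities, with a fixed law $\zeta$. Write $\Pi_s=\mu_s^{\otimes B}\otimes\zeta$.

**Definition 3.1 (Annealing scheme).** An *annealing scheme* consists of deterministic switch points $0=s_0\le s_1\le\dots\le s_K\le1$ and Markov kernels $Q_1,\dots,Q_K$ with $\Pi_{s_k}Q_k=\Pi_{s_k}$. Its law at $s$ is
$$
\rho_s=\Pi_0Q_1\cdots Q_{k(s)},\qquad k(s)=\max\{k:s_k\le s\}.
$$
The scheme *follows the homotopy to accuracy $\epsilon$* if $\mathrm{TV}(\rho_s,\Pi_s)\le\epsilon$ for all $s\in[0,1]$.

A Langevin or ALDI scheme is obtained by letting $Q_k$ run the corresponding dynamics for $H_{s_k}$ during a holding time $\tau_k$. Its total time is $T=\sum_k\tau_k$. This is the piecewise constant design of [10, Section 4.2]. The design may be chosen with full knowledge of the homotopy.

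To follow the homotopy means that the run can be stopped at any $s$. For (1.1) started at the prior, it means sampling the posterior for every noise covariance $\Gamma/s$. Accuracy at the endpoint alone cannot be characterized by $\phi$, since a homotopy with $H_0=H_1$ needs no time at all.

Some measure of cost is needed for general kernels, because exact resampling from $\Pi_s$ is itself an invariant kernel.

**Definition 3.2 (Effort).** Let $Q$ preserve $\Pi_s$, and let $Y,Y'$ be the ensembles before and after one stationary step. Let $\kappa(Q)\in[0,\infty]$ be the least constant such that
$$
\sum_i\mathbb E\big|f(y'^{(i)})-f(y^{(i)})\big|\le\kappa(Q)\,\mu_s\big((1+|y|^2)|\nabla f|^2\big)^{1/2}\quad\text{for all }f\in C^1_b(\mathbb R^D).
$$
The *effort* of a scheme is $\bar\kappa=\sum_k\kappa(Q_k)$.

For local samplers, the effort is controlled by the running time and the number of steps.

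**Lemma 3.3.** *Let $Q$ preserve $\Pi_s$.*

1. *If $Q$ runs plain Langevin dynamics or ALDI for time $\tau$, then $\kappa(Q)\le B\sqrt{2n\tau}$.*
2. *Suppose $Q$ runs a $\Pi_s$-stationary process for time $\tau$. If its particle paths are absolutely continuous with $\mathbb E|\dot y_t^{(i)}|^2\le v^2$, then $\kappa(Q)\le Bv\tau$.*
3. *If $\nabla^2H_s\succeq-LI$ with $L>0$, and $Q$ moves each particle by at most $L^{-1/2}$, then $\kappa(Q)\le10BL^{-1/2}$.*

Part 2 covers kinetic Langevin dynamics, Hamiltonian flows and piecewise deterministic samplers. Part 3 covers every Metropolis method with sufficiently short proposals.

*Proof.* Part 1 follows from the last inequality in (B.4), applied to $f(y^{(i)})$, and (2.2). For part 2, integrate $\mathbb E|\nabla f(y_t^{(i)})||\dot y_t^{(i)}|\le v\|\nabla f\|_{L^2(\mu_s)}$ in time.

For part 3, let $P=P^s_{1/L}$. By (B.4), replacing $f$ by $Pf$ at both ends of a step costs at most $2L^{-1/2}\|\nabla f\|_{L^2(\mu_s)}$ per particle. For $|z-y|\le L^{-1/2}$, (B.1) and (B.3) give
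$$
|\nabla Pf(z)|\le e^2\big(P|\nabla f|^2(y)\big)^{1/2}.
$$
Integrate along the segment, take expectations, and use $2+e^2<10$. ∎

## 4 Theoretical Foundations

### 4.1 The time needed to follow a homotopy

**Theorem 4.1 (Two-sided bound).** *There is a universal constant $c$ such that the following holds for every regular homotopy of size $n$ and every $\epsilon\in(0,1/4]$.*

*(i) Plain Langevin dynamics with any $B\ge1$, and ALDI with any $B\ge D+2$, follow the homotopy to accuracy $\epsilon$ in total time*
$$
T\le\Big(\frac{nB}\epsilon\Big)^{c}\,N\Big(\Big(\frac\epsilon{nB}\Big)^{c}\Big), \tag{4.1}
$$
*whenever the right side is finite. At most $(nB/\epsilon)^c$ equidistant switch points with equal holding times suffice.*

*(ii) Every plain Langevin or ALDI scheme that follows the homotopy to accuracy $\epsilon$, whatever its batch size and design, satisfies*
$$
1+T\ge\Big(\frac\epsilon n\Big)^{c}\,N\big(n^c\epsilon^{1/12}\big)^{1-\sqrt\epsilon}. \tag{4.2}
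$$

*(iii) Every annealing scheme that follows the homotopy to accuracy $\epsilon$ satisfies (4.2) with $\bar\kappa^2$ in place of $T$.*

*Proof.* See Appendix A. ∎

**Corollary 4.2 (Polynomial time).** *Consider a family of regular homotopies, each with its own size $n$. The following statements are equivalent. In each of them, the exponents $k,\alpha,\beta$ may depend only on the family.*

- *(a) There are $\alpha>1/2$ and $k$ such that $\phi(h)\le n^kh^\alpha$ for all $h\in(0,1]$.*
- *(b) There are $\beta>0$ and $k$ such that $\mathsf A(\theta)\le n^k\theta^{-\beta}$ for all $\theta\ge1$.*
- *(c) For every $\epsilon\le1/4$, plain Langevin dynamics with $B=1$ follows the homotopy to accuracy $\epsilon$ with $K,T\le(n/\epsilon)^k$.*
- *(d) For every $\epsilon\le1/4$ and $B\ge D+2$, ALDI does so with $K,T\le(nB/\epsilon)^k$.*
- *(e) For every $\epsilon\le1/4$, some annealing scheme does so with $\bar\kappa\le(n/\epsilon)^k$.*

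*If they hold, an Euler–Maruyama discretization of plain Langevin dynamics, started from $\mu_0$, achieves the same accuracy with a number of gradient evaluations polynomial in $n/\epsilon$.*

*Proof.* See Section A.7. ∎

**Remark 4.3.** Theorem 4.1 also identifies exponential rates. Suppose that $N(n^{-k})=e^{(E+o(1))n}$ with $E>0$ for every large fixed $k$. Then, for every large fixed $k$, the optimal time at accuracy $n^{-k}$ is $e^{(E+o(1))n}$. This holds both for plain Langevin dynamics and for ALDI with polynomial batch size. Neither interaction nor the switch design changes $E$.

**Remark 4.4.** The lower bounds are informative only when $\epsilon$ is below an inverse power of $n$. The theorem does not resolve polynomial factors, so it is consistent with the differences between designs observed in [10].

### 4.2 A dimension-free rate

For plain Langevin dynamics there is an explicit bound that does not require Definition 2.1.

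**Theorem 4.5.** *Let $\mu_{s_0},\dots,\mu_{s_K}$ have finite second moments and smooth potentials with $\nabla^2H_{s_k}\succeq-LI$, where $L>0$. Put $w_k=\mathcal W_2(\mu_{s_{k-1}},\mu_{s_k})$. If $\tau_k\ge2/L$ for all $k$, then*
$$
\mathrm{TV}\big(\mu_{s_0}P^{s_1}_{\tau_1}\cdots P^{s_K}_{\tau_K},\mu_{s_K}\big)\le6\Big(\sum_k\frac{w_k^2}{\tau_k}\Big)^{1/2}+4L\sum_kw_k^2. \tag{4.3}
$$
*In particular, suppose that these hypotheses hold along a homotopy with $\phi(h)\le\Lambda h^\alpha$ and $\alpha>1/2$. For $\epsilon\le1$, the error at every switch point is at most $\epsilon$ if*
$$
s_k=\frac kK,\qquad K=\Big\lceil\Big(\frac{8L\Lambda^2}\epsilon\Big)^{1/(2\alpha-1)}\Big\rceil,\qquad\tau_k=\frac{18}{L\epsilon}.
$$

*Proof.* Write $\nu_k=\mu_{s_k}$, $x^2=\sum_kw_k^2/\tau_k$ and $z=L\sum_kw_k^2$. We may assume $x\le1/6$. Let $g_K$ be an indicator function, and define
$$
g_{k-1}=P^{s_k}_{\tau_k}g_k,\qquad d_k=\nu_k(g_k^2)-\nu_k(g_{k-1}^2)\ge0 .
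$$
Take optimal couplings $(X_k,X_k')$ of $(\nu_k,\nu_{k-1})$ and set
$$
S=\sum_k\mathbb E|g_{k-1}(X_k')-g_{k-1}(X_k)| .
$$
Since $\nu_k(g_k)=\nu_k(g_{k-1})$, telescoping gives $|\nu_0(g_0)-\nu_K(g_K)|\le S$. Telescoping the squares gives
$$
\sum_kd_k=\nu_K(g_K^2)-\nu_0(g_0^2)+\sum_k(\nu_{k-1}-\nu_k)(g_{k-1}^2)\le1+2S .
$$
By Lemma B.1 and the Cauchy–Schwarz inequality,
$$
S\le\sum_k\Big(e\,w_k\sqrt{d_k/\tau_k}+2Lw_k^2\Big)\le ex\sqrt{1+2S}+2z\le ex(1+S)+2z .
$$
As $ex<1/2$, we obtain $S\le6x+4z$, which proves (4.3). The stated design gives $z\le\epsilon/8$ and $x\le\epsilon/12$. ∎

## 5 A bimodal example

One family of linear homotopies realizes every exponent $\alpha\in[1/2,1]$. Let $D=1$ and $R\ge2$, and put
$$
m=e^{-R^2/2},\qquad a=m^{1-1/(2\alpha)} .
$$
Fix a smooth, odd, non-decreasing function $\chi$ that equals $1$ on $[1,\infty)$. With $f(y)=\chi(Ry)$, define
$$
H_s(y)=\tfrac12y^2-\log\cosh(Ry)-s\,a\,f(y).
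$$
Then $\mu_0=\frac12\mathcal N(-R,1)+\frac12\mathcal N(R,1)$, and the homotopy transfers mass of order $a$ between the modes. It is regular of size $n\asymp R^2$. Implied constants in this section are universal.

**Proposition 5.1.** *This homotopy has the following properties.*

1. *$\phi(h)\lesssim Rh^\alpha$.*
2. *Its Wasserstein action is $\gtrsim m^{1-1/\alpha}/R$.*
3. *For a universal $\epsilon_0\in(0,1/4]$, every plain Langevin scheme that ends within total variation distance $\epsilon_0a$ of $\mu_1$ has $T\gtrsim1/(Rm)$.*

*Proof.* We have $\mu_s\asymp\mu_0$ and $|\partial_s\mu_s|\le2a\mu_s$. Hence (B.6) gives $\phi(h)^2\lesssim R^2ah$.

Let $F_s$ be the distribution function of $\mu_s$. The Wasserstein speed is the $L^2(\mu_s)$ norm of the velocity $v_s=-\partial_sF_s/\mu_s$, and $|\partial_sF_s|\le2a\min(F_s,1-F_s)$. On $[-R,R]$ we have $\mu_s\gtrsim m$. Outside this interval, $\min(F_s,1-F_s)\lesssim\mu_s$. Therefore
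$$
\phi(h)^2\lesssim\min\{R^2ah,\ Ra^2h^2/m\}\le R^2(ah)^{2\alpha}m^{1-2\alpha}=R^2h^{2\alpha}. \tag{5.1}
$$

The derivative $f'$ is supported in $[-1/R,1/R]$, which has mass $\lesssim m/R$. Thus $\mu_s(f'^2)\lesssim Rm$. Moreover,
$$
\mu_s(v_sf')=\partial_s\mu_s(f)=a\operatorname{Var}_{\mu_s}(f)\gtrsim a. \tag{5.2}
$$
The Cauchy–Schwarz inequality gives $\mu_s(v_s^2)\gtrsim a^2/(Rm)$, which proves part 2.

For part 3, let $\nu_t$ be the law of a particle at time $t$, and let $s$ be the current switch point. The ratio $\nu_t/\mu_s$ stays in $[e^{-2a},e^{2a}]$. Indeed, a switch by $\delta$ changes it by a factor between $e^{-2a\delta}$ and $e^{2a\delta}$, and the semigroup preserves upper and lower bounds.

The function $f''-H_s'f'$ has $\mu_s$-mean zero, is supported in $[-1/R,1/R]$, and is $O(R^2)$. Hence
$$
|\partial_t\nu_t(f)|=|(\nu_t-\mu_s)(f''-H_s'f')|\lesssim aRm .
$$
By (5.2), $\nu_t(f)$ must change by an amount of order $a$ if $\epsilon_0$ is small enough. ∎

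The example has three consequences.

- For $1/2<\alpha<1$, the family is followed in polynomial time although its action is exponential in $n$.
- For $1/2<\alpha\le1$ and $\epsilon=\epsilon_0a$, part 3 gives $T\ge\epsilon^{-2\alpha/(2\alpha-1)+o(1)}$ as $R\to\infty$. Here $L$ and $\Lambda$ are polylogarithmic in $1/\epsilon$, so the power of $\epsilon$ in Theorem 4.5 is optimal.
- For $\alpha=1/2$, we have $N(n^{-k})=e^{(1+o(1))R^2/2}$ for large fixed $k$. The upper bound comes from (5.1), and the lower bound from part 3 and Theorem 4.1(i). By Theorem 4.1(ii), ALDI needs time $e^{(1-o(1))R^2/2}$ to follow this homotopy to accuracy $n^{-k}$, for large fixed $k$ and every batch size and design.

## 6 Conclusion and Outlook

For regular homotopies, the stability modulus of [10] determines the time needed to follow the homotopy, within the losses of Theorem 4.1. Exponent $1/2$ always holds, and polynomial time corresponds exactly to a fixed improvement of it with a polynomial constant. Two directions remain open.

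- **Weaker notions of accuracy.** The lower bound uses the joint law of the ensemble and a deterministic monotone design. It does not cover feedback designs, ensemble enrichment, or accuracy of the empirical measure alone.
- **Weighted ensembles.** Importance weights and resampling change mode weights without transporting particles. It would be useful to know whether their cost has a comparable geometric description.

## A Proof of Theorem 4.1

### A.1 Roadmap of the proof

We compare both the modulus and the running time with
$$
r(\theta)=\sup_s\|P^s_\theta V_s\|_{L^1(\mu_s)}=2\sup_s\sup_{0\le g\le1}\big|\mu_s(V_sP^s_\theta g)\big|. \tag{A.1}
$$
The equality uses the symmetry of $P^s_\theta$ and $\mu_s(V_s)=0$. Let $\sigma=n^{c_0}$ be as in Lemma A.2 below. Interpolation between $L^1$ and $L^4$ gives
$$
r(\theta)\le\sigma,\qquad r(\theta)^2\le\mathsf A(\theta)\le\sigma^{4/3}r(\theta)^{2/3}. \tag{A.2}
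$$

**Proposition A.1.** *Let $\theta\ge1$.*

*(I) For $0<h\le1/2$,*
$$
r(\theta)\le\frac{6\phi(h)}{h\sqrt\theta}+4n\frac{\phi(h)^2}h+2\sigma^2h .
$$

*(II) For $0<h\le1/\sigma$,*
$$
\frac{\phi(h)^2}h\le16n\sigma^2\theta h+8n\sqrt{\mathsf A(\theta)} .
$$

*(III) Plain Langevin dynamics and ALDI, with $s_k=k/K$ and holding time $\tau$, follow the homotopy to accuracy*
$$
B\Big[r(\theta)+2\sigma n^3\sqrt B\,(\theta/\tau)^{1/4}+2\sigma^2/K\Big].
$$

*(IV) Suppose an annealing scheme follows the homotopy to accuracy $\epsilon\le1/4$. Let $M=\bar\kappa^2$. For a plain Langevin or ALDI scheme one may instead take $M=T$. Then*
$$
\theta^{1-\sqrt\epsilon}\ge n^2\sigma\epsilon^{-9/2}M\quad\Longrightarrow\quad r(\theta)\le30\sigma\epsilon^{1/4}.
$$

*Proof of Theorem 4.1.* For (i), let $\epsilon'=(\epsilon/(nB))^{c_1}$. Choose $h$ admissible in the definition of $N(\epsilon')$ with $\theta:=1/h\le2N(\epsilon')$. If $c_1$ is large enough, (I) gives
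$$
r(\theta)\le6\sqrt{\epsilon'}+(4n+2\sigma^2)\epsilon'\le\frac{\epsilon}{3B}.
$$
Apply (III) with $K=\lceil6B\sigma^2/\epsilon\rceil$ and $\tau=\theta\,(6\sigma n^3B^{3/2}/\epsilon)^4$. The accuracy is at most $\epsilon$, and $T=K\tau$ satisfies (4.1).

For (ii) and (iii), we may assume $M<\infty$. Define $\theta$ by $\theta^{1-\sqrt\epsilon}=n^2\sigma\epsilon^{-9/2}(1+M)$. By (IV) and (A.2), $\sqrt{\mathsf A(\theta)}\le4\sigma\epsilon^{1/12}$. With $h=\epsilon/(\sigma\theta)$, (II) yields $\phi(h)^2/h\le48n\sigma\epsilon^{1/12}$. Consequently,
$$
N\big(48n\sigma\epsilon^{1/12}\big)^{1-\sqrt\epsilon}\le(\sigma\theta/\epsilon)^{1-\sqrt\epsilon}\le n^2\sigma^2\epsilon^{-11/2}(1+M).
$$
This proves both lower bounds. ∎

### A.2 Changes of measure

Write $\mathbf V_s=\sum_iV_s(y^{(i)})$, so that $\partial_s\Pi_s=-\mathbf V_s\Pi_s$. For fixed $s$, let $\varrho_u=d\mu_u/d\mu_s$.

**Lemma A.2.** *There is a universal $c_0$ such that $\sigma=n^{c_0}\ge8n^2$ has the following properties for all $B\ge1$ and $s,u\in[0,1]$.*

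1. $\|\mathbf V_s\|_{L^4(\Pi_s)}\le\sigma\sqrt B$.
2. $|\Pi_u(F)-\Pi_s(F)+(u-s)\Pi_s(\mathbf V_sF)|\le\sigma^2B(u-s)^2$ *whenever* $|F|\le1$.
3. *If $|u-s|\le1/\sigma$, then* $\|\varrho_u-1+(u-s)V_s\|_{L^2(\mu_s)}\le\sigma^2(u-s)^2$.
4. *If $0<\eta\le1/2$, $|u-s|\le\eta/\sigma$ and $0\le\psi\le1$, then*
$$
\mu_u\big((1+|y|^2)\psi\big)\le\frac\sigma\eta\,\mu_s(\psi)^{1-\eta}.
$$

*Proof.* The tail condition gives $\big\||y|^2\big\|_{L^q(\mu_s)}\le qn$ for $q\ge1$. Hence $|V_s|\le n|y|^2+2n^2$. Also,
$$
\partial_sV_s=\partial_s^2H_s-\mu_s(\partial_s^2H_s)+\mu_s(V_s^2)
$$
is bounded in absolute value by $n^c(1+|y|^2)$.

Independence gives $\Pi_s(\mathbf V_s^4)\le3B^2\mu_s(V_s^4)$, which proves part 1. The derivative $\partial_s^2\Pi_s=(\mathbf V_s^2-\partial_s\mathbf V_s)\Pi_s$ has $L^1$ norm at most $n^cB$. Taylor's formula proves part 2.

For $0<\eta\le1$ and $|u-s|\le\eta/(8n^2)$, integrating (2.1) gives $\varrho_u\le2e^{\eta|y|^2/(8n)}$. Thus $\|\varrho_u\|_{L^{8/\eta}(\mu_s)}\le4$. With $\eta=1$, this bounds the $L^2(\mu_s)$ norm of $\partial_u^2\varrho_u=(V_u^2-\partial_uV_u)\varrho_u$ by $n^c$, which proves part 3.

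Finally, Hölder's inequality with exponents $2/\eta$, $2/\eta$ and $1/(1-\eta)$ bounds the left side of part 4 by $4(1+2n/\eta)\mu_s(\psi)^{1-\eta}$. ∎

### A.3 Proof of (I)

Fix $s$, and let $f=P_\theta^sg$ with $0\le g\le1$. Choose $u\in[0,1]$ with $|u-s|=h$. Apply Lemma B.1 with $L=n$ to an optimal coupling of $\mu_s$ and $\mu_u$. This gives
$$
|\mu_u(f)-\mu_s(f)|\le e\,\phi(h)/\sqrt\theta+2n\phi(h)^2 .
$$
By Lemma A.2(2),
$$
h|\mu_s(V_sf)|\le|\mu_u(f)-\mu_s(f)|+\sigma^2h^2 .
$$
The claim follows from (A.1). ∎

### A.4 Proof of (II)

Let $|u-s|\le h$, and let $\nu=\mu_uP_\theta^s$. Its density with respect to $\mu_s$ is $P^s_\theta\varrho_u$. Lemma A.2 gives $\|\varrho_u-1\|_{L^2(\mu_s)}\le2\sigma h$. Hence, by (B.5),
$$
\mathcal W_2(\mu_u,\nu)^2\le\theta\,\mathrm{KL}(\mu_u\|\mu_s)\le4\theta\sigma^2h^2 .
$$
By (B.6), the Cauchy–Schwarz inequality and Lemma A.2(3),
$$
\mathcal W_2(\nu,\mu_s)^2\le4n\|P^s_\theta(\varrho_u-1)\|_{L^2(\mu_s)}\le4n\big(h\sqrt{\mathsf A(\theta)}+\sigma^2h^2\big).
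$$
The triangle inequality finishes the proof. ∎

### A.5 Proof of (III)

**A covariance inequality.** Let $f:\mathbb R^D\to[0,1]$ be Lipschitz. Write $f=(f-P^s_\theta f)+P^s_\theta f$ and use (B.4) to obtain
$$
|\mu_s(V_sf)|\le\min\big\{\sigma,\ \sigma\sqrt\theta\,\|\nabla f\|_{L^2(\mu_s)}+r(\theta)\big\}. \tag{A.3}
$$

**Degeneracy of the preconditioner.** For each $i$ we construct $\lambda_i\ge0$, depending only on the particles other than $y^{(i)}$, such that
$$
C(Y)\succeq\lambda_iI,\qquad\Pi_s(\lambda_i<\ell)\le n^3\sqrt{B\ell}\quad\text{for all }\ell>0. \tag{A.4}
$$
For plain Langevin dynamics take $\lambda_i=1$.

For ALDI, select $D+1$ other particles $x_0,\dots,x_D$. Let $J$ be the matrix with columns $x_j-x_0$. For $1\le j\le D$, let $d_j$ be the distance from $x_j$ to the affine hull of the other selected particles. For a unit vector $v$ and each $j$,
$$
v^\top C(Y)v\ge\frac1{2B}\langle v,x_j-x_0\rangle^2 .
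$$
Averaging over $j$ gives $C(Y)\succeq JJ^\top/(2BD)$. The rows of $J^{-1}$ have norms $1/d_j$, so we may take $\lambda_i=\min_jd_j^2/(2BD^2)$.

The density of $\langle v,y\rangle$ under $\mu_s$ is bounded by half its total variation. Integration by parts bounds this by
$$
\tfrac12\mu_s(|\partial_vH_s|)\le\tfrac12\mu_s(\partial_v^2H_s)^{1/2}\le\tfrac12\sqrt n .
$$
Conditioning on the other selected particles gives $\Pi_s(d_j<x)\le x\sqrt n$. A union bound yields $\Pi_s(\lambda_i<\ell)\le D^2\sqrt{2nB\ell}$, which proves (A.4).

**One stage.** Let $F$ be a $[0,1]$-valued Lipschitz function of the ensemble. Apply (A.3) in the variable $y^{(i)}$, using its first bound on $\{\lambda_i<\ell\}$ and its second bound elsewhere. We get
$$
\big|\Pi_s\big(V_s(y^{(i)})F\big)\big|\le\sigma n^3\sqrt{B\ell}+r(\theta)+\sigma\sqrt{\theta\,\mathcal E_s(F)/\ell}.
$$
By approximation and truncation, this extends to every $[0,1]$-valued $F$ in the form domain.

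Take $s=s_k$ and $F=Q_kg$ with $0\le g\le1$. Then $\mathcal E_s(F)\le1/\tau$ by (B.4). Choose $\ell=\sqrt{\theta/\tau}$, sum over $i$, and apply Lemma A.2(2):
$$
\mathrm{TV}(\Pi_{s_{k-1}}Q_k,\Pi_{s_k})\le\frac BK\Big[r(\theta)+2\sigma n^3\sqrt B\,(\theta/\tau)^{1/4}\Big]+\frac{\sigma^2B}{K^2}. \tag{A.5}
$$
Markov kernels contract total variation, so the error at a switch point is at most the sum of these terms. Between switch points, $\Pi_s$ moves by at most $\sigma\sqrt B/K$ in total variation. This proves (III). ∎

### A.6 Proof of (IV)

Fix $s$ and $0\le g\le1$, and put $f=P_\theta^sg$. We show that the scheme nearly conserves a suitable function of $f$ on a short interval next to $s$. Since the scheme follows the homotopy, the equilibrium mean of this function must then be nearly constant.

Set
$$
\eta=\sqrt\epsilon,\qquad\delta=\frac{\eta}{\sigma\sqrt B},\qquad\omega=\frac{\epsilon^{1/4}}{\sqrt B}.
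$$
Choose an interval $[s_-,s_+]\subset[0,1]$ of length $\delta$ that has $s$ as an endpoint.

**Step 1: a slow observable.** By (B.2) and (B.4), $|\nabla f|^2\le n$ and $\mu_s(|\nabla f|^2)\le1/\theta$. Lemma A.2(4), with $\psi=|\nabla f|^2/n$, gives
$$
\mu_u\big((1+|y|^2)|\nabla f|^2\big)\le\gamma:=\frac{n\sigma}\eta\,\theta^{\eta-1},\qquad u\in[s_-,s_+]. \tag{A.6}
$$
The assumption on $\theta$ says that $nM\gamma\le\epsilon^4$. With $\bar f=f-\mu_s(f)$, define
$$
F(Y)=\tfrac12+\tfrac12\sin\Big(\omega\sum_i\bar f(y^{(i)})\Big).
$$
Using this collective observable makes the estimate independent of $B$.

**Step 2: one kernel.** Relabel the switch points in $(s_-,s_+]$ as $u_1\le\dots\le u_m$ and their kernels as $Q_1,\dots,Q_m$. Put $u_0=s_-$. Let $p=1$ if $M=\bar\kappa^2$, and $p=2$ if $M=T$. Define
$$
v_m=F,\qquad v_{j-1}=Q_jv_j,\qquad\psi_j=|F-v_j|^p\in[0,1].
$$
We claim that there are $b_j\ge0$ with
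$$
\Pi_{u_j}(\psi_{j-1})\le\Pi_{u_j}(\psi_j)+b_j,\qquad\sum_jb_j\le\epsilon^2. \tag{A.7}
$$

For $p=1$, the kernel $Q_j$ contracts $L^1(\Pi_{u_j})$, so we can take $b_j=\|F-Q_jF\|_{L^1(\Pi_{u_j})}$. Definition 3.2 and (A.6) give $b_j\le\kappa(Q_j)\sqrt\gamma$. Hence $\sum_jb_j\le\sqrt{M\gamma}\le\epsilon^2$.

For $p=2$, the kernel $Q_j$ is self-adjoint on $L^2(\Pi_{u_j})$ with spectrum in $[0,1]$. For $q\in[0,1]$, convexity gives
$$
(x-qz)^2\le q(x-z)^2+(1-q)x^2 .
$$
The spectral theorem therefore yields
$$
\|F-Q_jv_j\|^2\le\|F-v_j\|^2+\langle F,(I-Q_j)F\rangle .
$$
For projections, this estimate is familiar from the quantum union bound [12]. By (B.4), (2.2) and (A.6), the last term is at most
$$
\tau_j\mathcal E_{u_j}(F)\le\tau_j\omega^2Bn\gamma\le\tau_jn\gamma=:b_j .
$$
Hence $\sum_jb_j\le nM\gamma\le\epsilon^2$, and (A.7) holds in both cases.

**Step 3: the whole interval.** For $0\le\psi\le1$, Hölder's inequality and Lemma A.2(1) give
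$$
|\partial_u\Pi_u(\psi)|\le\sigma\sqrt B\,\Pi_u(\psi)^{3/4}. \tag{A.8}
$$
Let $X$ be the maximum of $\Pi_u(\psi_{j-1})$ over $1\le j\le m$ and $u\in[u_{j-1},u_j]$, with $X=0$ if $m=0$. Start from $\psi_m=0$ and apply (A.7) and (A.8) alternately. This gives
$$
X\le\epsilon^2+\sigma\sqrt B\,\delta X^{3/4}=\epsilon^2+\sqrt\epsilon\,X^{3/4},
$$
so $X\le16\epsilon^2$. For either value of $p$, it follows that $\|F-v_0\|_{L^1(\Pi_{s_-})}\le4\epsilon$.

We have $\rho_{s_+}(F)=\rho_{s_-}(v_0)$, and the scheme is $\epsilon$-accurate at both endpoints. Therefore $|\Pi_{s_+}(F)-\Pi_{s_-}(F)|\le6\epsilon$. Since $\sigma^2B\delta^2=\epsilon$, Lemma A.2(2) implies
$$
|\Pi_s(\mathbf V_sF)|\le7\epsilon/\delta=7\sigma\sqrt{B\epsilon}. \tag{A.9}
$$

**Step 4: back to one particle.** Let $z=\mu_s(e^{\mathrm i\omega\bar f})$. By independence,
$$
2\Pi_s(\mathbf V_sF)=B\operatorname{Im}\big[\mu_s(V_se^{\mathrm i\omega\bar f})\,z^{B-1}\big].
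$$
Both $V_s$ and $\bar f$ are centered, and $|\bar f|\le1$. Hence
$$
|z^{B-1}-1|\le\frac{B\omega^2}2,\qquad|\mu_s(V_se^{\mathrm i\omega\bar f})|\le\sigma\omega,\qquad|\mu_s(V_se^{\mathrm i\omega\bar f})-\mathrm i\omega\mu_s(V_sf)|\le\frac{\sigma\omega^2}2 .
$$
Together with (A.9), these bounds give
$$
|\mu_s(V_sf)|\le\frac{14\sigma\sqrt{B\epsilon}}{B\omega}+\frac\sigma2(\omega+B\omega^2)\le15\sigma\epsilon^{1/4}.
$$
Now (A.1) proves (IV). ∎

### A.7 Proof of Corollary 4.2

By (A.2), statement (b) is equivalent to the same statement with $r$ in place of $\mathsf A$.

*(a) implies (b).* Apply (I) with $h=\theta^{-1/2}/2$. Each term is bounded by a power of $n$ times a negative power of $\theta$.

*(b) implies (a).* For $h\le1/\sigma$, apply (II) with $\theta=h^{-1/2}$. This bounds $\phi(h)^2$ by a power of $n$ times $h^{3/2}+h^{1+\beta/4}$. For $h>1/\sigma$, use $\phi(h)\le2\sqrt n\le2\sqrt n\,\sigma h$.

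*(b) implies (c) and (d).* In (III), take $\theta$, $\tau/\theta$ and $K$ to be sufficiently large powers of $nB/\epsilon$.

*Each of (c) and (d) implies (e).* Take $B=1$ or $B=D+2$, respectively. Lemma 3.3 gives $\bar\kappa\le B\sqrt{2nKT}$.

*(e) implies (b).* By (IV), there is $k'>0$ such that $r(\theta)\le30\sigma\epsilon^{1/4}$ whenever $\epsilon\le1/4$ and $\theta\ge(n/\epsilon)^{k'}$. Given $\theta$, choose $\epsilon=n\theta^{-1/k'}$. If this value exceeds $1/4$, the same bound follows from $r\le\sigma$.

*Discretization.* Use the design from (III) with $B=1$ and $K\ge\sigma$. Replace $Q_k$ by the Euler–Maruyama kernel $\tilde Q_k$ with a step size $\Delta t$ that divides $\tau$. At stationarity, (B.4) gives $\mathbb E|y_t-y_{t'}|^2\le2D|t-t'|$. Girsanov's formula, used as in [8], then yields
$$
\int\mathrm{KL}\big(Q_k(y,\cdot)\,\|\,\tilde Q_k(y,\cdot)\big)\,\mu_{s_k}(dy)\le\tfrac14\,\tau n^2\cdot2D\Delta t\le\tfrac12n^3\tau\Delta t .
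$$
By Lemma A.2, the density of $\mu_{s_{k-1}}$ with respect to $\mu_{s_k}$ has $L^2$ norm at most $3$. The Pinsker and Cauchy–Schwarz inequalities show that each error in (A.5) grows by at most $2\sqrt{n^3\tau\Delta t}$. An inverse polynomial step size therefore suffices. ∎

## B Semigroup and transport inequalities

Let $\mu\propto e^{-H}$ be a probability measure, with $H$ smooth and $\nabla^2H\succeq-LI$ for some $L>0$. Let $P_t$ be its Langevin semigroup. For $f\in C_b^1$ and bounded measurable $g$, the gradient bound, the reverse Poincaré inequality and Wang's Harnack inequality [4, Sections 3.2, 4.7 and 5.6; 23] state that
$$
|\nabla P_tf|\le e^{Lt}P_t|\nabla f|, \tag{B.1}
$$
$$
|\nabla P_tg|^2\le\frac L{1-e^{-2Lt}}\big(P_t(g^2)-(P_tg)^2\big), \tag{B.2}
$$
$$
(P_tg(z))^2\le P_t(g^2)(y)\,\exp\Big(\frac{L|z-y|^2}{1-e^{-2Lt}}\Big). \tag{B.3}
$$
In particular, $|\nabla P_tg|\le a\sqrt L$ if $0\le g\le a$ and $t\ge1/L$.

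For any conservative symmetric Markov semigroup $Q_t$ with Dirichlet form $\mathcal E$ and stationary process $X_t$, the spectral theorem gives
$$
\begin{gathered}
2t\,\mathcal E(Q_tg)\le\|g\|_2^2-\|Q_tg\|_2^2,\qquad\|F-Q_tF\|_2^2\le t\,\mathcal E(F),\\
\mathbb E|F(X_t)-F(X_0)|^2=2\langle F,(I-Q_t)F\rangle\le2t\,\mathcal E(F).
\end{gathered}\tag{B.4}
$$

For measures with finite second moments, the squared Wasserstein speed of $t\mapsto\nu P_t$ is bounded by the rate of entropy dissipation [19; 2, Chapter 11]. Therefore
$$
\mathcal W_2(\nu,\nu P_t)^2\le t\,\mathrm{KL}(\nu\|\mu). \tag{B.5}
$$
We also use the weighted total variation bound [22, Theorem 6.15]
$$
\mathcal W_2(\nu,\nu')^2\le2\int|y|^2\,d|\nu-\nu'|(y). \tag{B.6}
$$

**Lemma B.1.** *Let $0\le g\le1$, $\tau\ge2/L$ and $f=P_\tau g$. There is a function $G\ge0$ such that*
$$
|f(y)-f(x)|\le G(x)|x-y|+2L|x-y|^2,\qquad\mu(G^2)\le\frac{e^2}\tau\big(\mu(g^2)-\mu(f^2)\big).
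$$

*Proof.* Put $t=1/L$, $u=P_{\tau-t}g$ and $G=eP_t|\nabla u|$. By (B.1), $|\nabla f|\le G$. By (B.2), $|\nabla u|\le\sqrt L$. A second application of (B.2) shows that $G$ is $eL$-Lipschitz. Integration along the segment from $x$ to $y$ gives the first bound.

For the second bound, note that $\mu(G^2)\le e^2\mu(|\nabla u|^2)$. Apply (B.4), using $2(\tau-t)\ge\tau$ and $\mu(u^2)\ge\mu(f^2)$. ∎

**Lemma B.2.** *Consider a regular homotopy, and let $B\ge D+2$ and $\mathbb M=\{Y:\det C(Y)>0\}$. From almost every starting point, ALDI exists in $\mathbb M$ for all times. Its semigroup is the symmetric semigroup associated with the closure of $\mathcal E_s$ on $C_c^\infty(\mathbb M)$. The form domain contains every bounded $C^1$ function of finite energy. The same holds for plain Langevin dynamics with any $B\ge1$ and $\mathbb M=\mathbb R^{DB}$.*

*Proof.* The set $\mathbb M$ has full measure. On it, the ALDI generator is the smooth elliptic operator $F\mapsto\Pi_s^{-1}\sum_i\nabla_i\cdot(\Pi_sC\nabla_iF)$; see [13, 21]. The diffusion killed at its exit time from $\mathbb M$ is the process associated with the stated closure [11].

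Since $\nabla_i\log\det C=\frac2BC^{-1}(y^{(i)}-\bar y)$, we have
$$
\sum_i\langle C\nabla_i\log\det C,\nabla_i\log\det C\rangle=\frac{4D}B .
$$
Choose $\chi\in C_c^\infty(\mathbb R;[0,1])$ equal to $1$ near zero, and put
$$
\chi_k(Y)=\chi(|Y|/k)\,\chi\big(k^{-1}\log\det C(Y)\big).
$$
Then $\chi_k\in C_c^\infty(\mathbb M)$, $\chi_k\to1$ on $\mathbb M$, and $\mathcal E_s(\chi_k)=O(k^{-2})$. Hence $\chi_kF\to F$ in the form norm for every bounded $C^1$ function $F$ of finite energy.

In particular, the constant $1$ lies in the domain and has zero energy. The semigroup therefore preserves $1$, so no killing occurs. For plain Langevin dynamics, omit the second factor of $\chi_k$. ∎
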